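# A Short Proof of the Regret Bound for Reinforcement Learning in Stabilizable Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit reinforcement learning in an unknown stabilizable linear quadratic regulator when no stabilizing controller is given. Lale, Azizzadenesheli, Hassibi and Anandkumar showed that their algorithm StabL has regret $\tilde{\mathcal O}(\mathrm{poly}(n,d)\sqrt{T\log(1/\delta)})$ for long enough horizons $T$. We give a short, self-contained proof of this theorem, for the same algorithm and under the same assumptions. The proof uses no persistence of excitation, no Riccati perturbation theory and no subspace construction. They are replaced by one deterministic inequality, obtained by telescoping a ratio of two determinants. One application of it bounds the state and a second bounds the regret. The proof also shows that the bound survives when the exploration noise is switched off.

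## 1 INTRODUCTION

We consider an agent that controls a linear system with $n$ states and $d$ inputs and pays a quadratic cost. This is the linear quadratic regulator (LQR). The agent knows neither the dynamics nor any controller that stabilizes them. Its performance is measured by regret, the excess of its total cost over that of the optimal controller.

**Learning without a stabilizing controller:** Abbasi-Yadkori and Szepesvári (2011) obtained $\tilde{\mathcal O}(\sqrt T)$ regret by optimism, that is, by controlling the plausible model of least optimal cost. Their coefficient of $\sqrt T$ is exponential in $n+d$. The main theorem of Lale et al. (2022, Theorem 4.2) gives a polynomial coefficient for all stabilizable systems. Their algorithm, StabL, adds to optimism a minimum time between updates and an early period of input noise.

**The existing proof:** That proof first shows that StabL finds stabilizing controllers, in four steps.

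1. The subspace construction of Abbasi-Yadkori and Szepesvári bounds the early states.
2. Small-ball and covering arguments give persistence of excitation, and hence accurate estimates.
3. Riccati perturbation bounds (Simchowitz and Foster, 2020) turn accurate estimates into stabilizing controllers.
4. A second state bound shows that the transient dies out.

The regret is then estimated separately before and after the transient. We know of no later proof of the theorem that avoids these steps.

**Regret without identification:** Regret depends on how well the current model predicts the next state along the actual trajectory. We bound this prediction error directly. We never need to know that the model is accurate, or that its controller stabilizes the true system.

*Table 1: Analyses of optimism without an initial stabilizing controller.*

| Work | Dimension factor of $\sqrt T$ | Setting | Tools for bounding the state |
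|---|---|---|---|
| Abbasi-Yadkori and Szepesvári (2011) | exponential | controllable, contractive | subspace construction |
| Lale et al. (2022) | $n(n+d)$ | stabilizable | subspace construction, excitation, Riccati perturbation |
| This paper | $n(n+d)$ | stabilizable | ratio of two determinants |

### Contributions:

**1)** We prove an inequality for prediction errors whose total budget is independent of the horizon and of the size of the state (Lemma 4.2). Its proof is the matrix determinant lemma and a telescoping product.

**2)** We deduce the regret theorem of Lale et al. in full (Theorem 4.1), with none of the four steps above and no division of time into phases. Beyond linear algebra, we use only the solvability of the Riccati equation and textbook probability inequalities.

**3)** The resulting bound is somewhat more general. It allows any amount of early exploration, including none, and its leading constant is polynomial in all problem parameters.

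## 2 PRELIMINARIES

**Notation:** Let $p=n+d$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For $V\succ0$ and a vector or matrix $X$, put $\|X\|_V=\|V^{1/2}X\|_F$. The letter $C$ denotes a quantity, possibly different at each occurrence, that is bounded by a fixed polynomial in the parameters $\kappa,1/\gamma,S,\sigma_w,\overline\alpha,1/\underline\alpha$ below. It depends on nothing else. Unmarked sums and products over $t$ run over $0\le t\le T$.

The system starts at $x_0=0$ and evolves as
$$x_{t+1}=A_*x_t+B_*u_t+w_t=\Theta_*^\top z_t+w_t,$$
where $\Theta_*^\top=[A_*\ \ B_*]$ and $z_t=[x_t^\top\ \ u_t^\top]^\top\in\mathbb R^p$. Let $\mathbb E_t$ denote expectation given everything that precedes $w_t$, including $z_t$.

**Assumption 2.1 (Sub-Gaussian Noise).** We have $\mathbb E_tw_t=0$ and $\mathbb E_tw_tw_t^\top=\bar\sigma_w^2I$ with $\bar\sigma_w>0$. Each coordinate satisfies $\mathbb E_te^{sw_{t,j}}\le e^{s^2\sigma_w^2/2}$ for all real $s$.

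In particular $\bar\sigma_w\le\sigma_w$. The coordinates need not be independent.

The cost at time $t$ is $c_t=\|x_t\|_Q^2+\|u_t\|_R^2$, where $\underline\alpha I\preceq Q,R\preceq\overline\alpha I$ and $\underline\alpha>0$. For a stabilizable model $\Theta^\top=[A\ \ B]$, the Riccati equation
$$P=Q+A^\top PA-A^\top PB(R+B^\top PB)^{-1}B^\top PA\tag{1}$$
has a unique positive definite solution $P=P(\Theta)$ (Bertsekas, 1995). The optimal gain is $K(\Theta)=-(R+B^\top PB)^{-1}B^\top PA$, and the optimal average cost is $J(\Theta)=\bar\sigma_w^2\operatorname{Tr}P$. With $J_*=J(\Theta_*)$, the regret is
$$\mathrm{Reg}(T)=\sum_t(c_t-J_*).$$

**Definition 2.1 ($(\kappa,\gamma)$-Stabilizability).** Let $\kappa\ge1$ and $0<\gamma\le1$. A stabilizable model $\Theta$ is $(\kappa,\gamma)$-stabilizable if $\|K(\Theta)\|\le\kappa$ and $A+BK(\Theta)=HLH^{-1}$ for some $H\succ0$ and $L$ with $\|H\|\|H^{-1}\|\le\kappa$ and $\|L\|\le1-\gamma$.

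**Assumption 2.2 (Stabilizable System).** $\Theta_*$ belongs to the set $\mathcal S$ of $(\kappa,\gamma)$-stabilizable models with $\|\Theta\|_F\le S$, where $S>0$.

By the definition, every $\Theta\in\mathcal S$ satisfies
$$\|(A+BK(\Theta))^m\|\le\kappa(1-\gamma)^m\qquad(m\ge0).\tag{2}$$
We need two standard consequences of (1), proved in Appendix A.

**Lemma 2.1 (Riccati Solution).** Let $\Theta\in\mathcal S$, $P=P(\Theta)$ and $K=K(\Theta)$. For all $x$ and $u$,
$$\|x\|_Q^2+\|u\|_R^2+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u-Kx\|^2_{R+B^\top PB}.\tag{3}$$
Moreover $Q\preceq P\preceq DI$, where $D=\overline\alpha\kappa^2(1+\kappa^2)/\gamma$.

## 3 STABL

This section recalls Algorithm 1 of Lale et al. (2022). Fix $\delta\in(0,1/4)$, a regularizer $\lambda>0$ and an exploration length $T_w\ge0$. The least squares estimate and its confidence set are given by
$$V_t=\lambda I+\sum_{s<t}z_sz_s^\top,\qquad\hat\Theta_t=V_t^{-1}\sum_{s<t}z_sx_{s+1}^\top,\qquad\mathcal C_t=\{\Theta:\|\Theta-\hat\Theta_t\|_{V_t}\le\beta_t\},$$
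$$\beta_t=\sigma_w\sqrt{2n\log\big(\delta^{-1}\det(V_t/\lambda)^{1/2}\big)}+\sqrt\lambda\,S.$$
Put $H_0=2\gamma^{-1}\log(2\sqrt2\,\kappa)$. For $t\le T_w$, let $\nu_t\sim\mathcal N(0,2\kappa^2\bar\sigma_w^2I)$ be fresh independent noise. For $t>T_w$, let $\nu_t=0$.

> **Algorithm 1: StabL**
>
> Start with $\tau=0$ and $\tilde\Theta_{-1}=0$. For $t=0,\dots,T$:
>
> 1. If $\det V_t>2\det V_\tau$ and $t-\tau>H_0$, let $\tilde\Theta_t$ minimize $J$ over $\mathcal C_t\cap\mathcal S$ and set $\tau=t$. Otherwise let $\tilde\Theta_t=\tilde\Theta_{t-1}$.
> 2. Apply $u_t=K(\tilde\Theta_{t-1})x_t+\nu_t$ and observe $x_{t+1}$.

If $\mathcal C_t\cap\mathcal S$ is empty, the previous model is kept. The initial model $0=\hat\Theta_0$ minimizes $J$ over $\mathcal C_0\cap\mathcal S$, because $P(0)=Q$. We regard it as selected at time $0$.

Lale et al. take $\lambda$ to be a constant multiple of $n\log(n(T-T_w)/\delta)$, and $T_w$ to be of order $\mathrm{poly}(n,d)\log(T/\delta)$. Their further parameter $T_{base}$ appears only in their analysis. We leave $\lambda$ and $T_w$ free.

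## 4 THEORETICAL ANALYSIS

Section 4.1 explains the obstacle, Section 4.2 states three lemmas, and Section 4.3 gives the regret bound. Assumptions 2.1 and 2.2 are in force throughout.

Write $\Theta_t=\tilde\Theta_{t-1}$ for the model in use at time $t$, and $A_t,B_t,K_t,P_t$ for its matrices. Its *prediction error* is
$$e_t=(\Theta_*-\Theta_t)^\top z_t.$$
We also use four quantities that depend on the whole trajectory:
$$Z=\max_{t\le T}\|z_t\|,\qquad E=\sum_t\|z_t\|^2,\qquad\omega=\max_{t\le T}\big(\|w_t\|+(1+S)\|\nu_t\|\big),\qquad b=3\beta_T.$$

### 4.1 The Challenge of an Unbounded State

The true dynamics can be written as the closed loop of the model, driven by noise and prediction error:
$$x_{t+1}=(A_t+B_tK_t)x_t+(B_t\nu_t+w_t)+e_t.\tag{4}$$
Each model is stabilized by its own controller, so the state is small whenever the errors are.

The usual way to bound the errors is through the growth of $\det V_t$. But $\det V_t$ grows with the state, so this reasoning is circular. We use instead a ratio $\det(W+\mu I)/\det W$, where $W$ is a shift of $V_t$. This ratio decreases as data arrive and never falls below $1$, however large the data are. It does not detect errors smaller than a fixed fraction of $\|z_t\|$, but the stable loop (4) absorbs such errors.

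### 4.2 Benefits of a Second Determinant

All of the probability in the proof is contained in the following routine lemma (Appendix B).

**Lemma 4.1 (Noise).** Let $T\ge\max\{2,\log(1/\delta)\}$. Each of the following holds with probability at least $1-\delta$:

- **(a)** $\Theta_*\in\mathcal C_t$ for all $t$;
- **(b)** $\sum_tz_t^\top\Theta_*P_tw_t\le C\sqrt{n(1+E)\log((1+E)/\delta)}$;
- **(c)** $\omega^2\le Cp\log(T/\delta)$;
- **(d)** $\sum_t\big(\|w_t\|_{P_t}^2-J(\Theta_t)\big)\le Cn\sqrt{T\log(1/\delta)}$.

The rest of the argument concerns a fixed trajectory. Its key step is the next lemma (Appendix C). Let $h=\lfloor H_0\rfloor+1$, so that $h\le C$.

**Lemma 4.2 (Prediction Error).** Suppose (a) holds. For every $\epsilon>0$ there are numbers $g_0,\dots,g_T\ge1$ such that
$$b^2+\|e_t\|^2\le g_t\big(b^2+\epsilon^2\|z_t\|^2\big)\quad\text{for all }t\le T,\qquad\prod_tg_t\le\Big(1+\frac{36S^2}{\epsilon^2}\Big)^{p(h+1)}.$$

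Take $1/\epsilon$ to be the gain of the loop (4). Then $b^2$ plus the largest squared disturbance so far grows by at most the factor $g_t$ at step $t$, and this bounds the state (Appendix D). To state the result, define
$$G=\frac{13\kappa^3}{\gamma},\qquad\Gamma=G^2(1+36S^2G^2)^{p(h+1)},\qquad\Lambda=\lambda+np\log\frac T\delta,$$
and consider horizons satisfying
$$T\ge\max\{\Gamma,\ \Lambda,\ 1/\lambda\}.\tag{5}$$

**Lemma 4.3 (Bounded States).** Suppose (a) holds. Then $Z^2\le\Gamma(b^2+\omega^2)$. If (c) and (5) also hold, then
$$\log\det(V_T/\lambda)\le Cp\log T,\qquad b^2+\omega^2\le C\Lambda,\qquad Z^2\le C\Gamma\Lambda.$$

### 4.3 Regret Upper Bound of StabL

**Theorem 4.1 (Regret of StabL).** Let $\lambda>0$ and $T_w\ge0$ be arbitrary, and let $T$ satisfy (5). Under Assumptions 2.1 and 2.2, with probability at least $1-4\delta$,
$$\mathrm{Reg}(T)\le C\sqrt{np\,\Lambda\,T\log T}+C\Lambda\,(T_w+\Gamma p\log T).\tag{6}$$
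In particular, for the $\lambda$ and $T_w$ of Lale et al. and all long enough $T$, with the same probability,
$$\mathrm{Reg}(T)\le C\,n(n+d)\,(\log T)\sqrt{T\log(1/\delta)}.\tag{7}$$

The proof is in Appendix E. The state bound is exponential in $p$, but we use it to bound the cost of only $Cp\log T$ steps. These are the policy changes and the steps with $g_t>2$, where Lemma 4.2 is now applied with $\epsilon=1/T$. The other steps involve the state only through the energy $E$. Since the cost dominates the energy, $E\le C(nT+\mathrm{Reg}(T))$ when the regret is positive, and the resulting inequality can be solved for the regret.

Inequality (7) is Theorem 4.2 of Lale et al., with the same factor $n(n+d)$ as in their Appendix F. Three comparisons are worth recording.

- **Horizon and constants.** It suffices for (7) that $T$ satisfy (5) and $T\ge\Lambda(T_w+\Gamma p\log T)^2$. For fixed $\kappa,\gamma,S$ we have $\Gamma=e^{O(p)}$, while their lower-order term contains $p^{(H_0+2)p+2}$. Their leading term also contains a factor $2^{H_0/2}$, which is absent here.
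- **Exploration.** The proof uses only an upper bound on $\|\nu_t\|$. Hence (6) also holds for $\nu_t\equiv0$, with $T_w=0$.
- **Inexact optimism.** Their Appendix E describes the optimistic search more loosely than their Algorithm 1, and its estimates use $\Theta_t\in\mathcal S$ and $J(\Theta_t)\le J_*+1/\sqrt t$. Using this inequality for $t\ge1$ in place of $J(\Theta_t)\le J_*$ adds at most $2\sqrt T$ to the term $\mathcal R_1$ in our proof, so (6) is unchanged.

## 5 RELATED WORK

**Regret with prior knowledge:** Given a stabilizing controller or an accurate initial model, $\sqrt T$ regret is attained by certainty equivalence (Simchowitz and Foster, 2020) and by optimism (Cohen et al., 2019; Abeille and Lazaric, 2020; Bartos et al., 2026). The initial information keeps the closed loop stable, so the circularity of Section 4.1 does not arise.

**Regret without a stabilizing controller:** Our confidence sets and regret decomposition are those of Abbasi-Yadkori and Szepesvári (2011). The algorithm and the theorem are due to Lale et al. (2022). Kargin et al. (2022) analyze Thompson sampling with a similar initial exploration phase. Chen and Hazan (2021) identify a controllable system using very large inputs, and prove that an exponential additive cost is necessary in their setting. Fisher and Annaswamy (2025) obtain stability without exploration, using a different algorithm and assuming matched uncertainty.

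**Stability without identification:** Treating the plant as a stable estimated loop driven by prediction errors, as in (4), is classical (Goodwin et al., 1980; Campi and Kumar, 1998). Lale et al. also do so for their first phase. Stability under slow switching is the dwell-time argument (Morse, 1996). The closest ancestor of Lemma 4.2 is the estimate
$$z_t^\top V_t^{-1}z_t\le1+\operatorname{Tr}(V_t^{-1}-V_{t+1}^{-1})\,\|z_t\|^2,$$
used by Guo and Chen (1991) for self-tuning regulators. Its coefficients are summable whatever the data. Our potential is an integrated form of theirs, since
$$\log\frac{\det(W+\mu I)}{\det W}=\int_0^\mu\operatorname{Tr}\big((W+sI)^{-1}\big)\,ds.$$

**Elliptical potentials:** Telescoping a single determinant, and counting the rounds in which it jumps, are standard for linear bandits (Abbasi-Yadkori et al., 2011; Lattimore and Szepesvári, 2020, Chapter 19). Other variants appear in Carpentier et al. (2020) and Zhu et al. (2026). We have not seen the two-determinant form used to bound the state of an adaptive controller.

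## 6 CONCLUSION

The regret theorem for StabL follows from one inequality on prediction errors, applied at two scales. The exponential state bound contributes only an additive term, and forced exploration is not needed to keep it out of the coefficient of $\sqrt T$.

Lale et al. also establish persistence of excitation and early stabilization, and they observe large gains from exploration over short horizons. Those results are separate from the regret theorem, and we neither use nor reprove them. It would be interesting to know how far exploration can provably reduce the additive term in (6).

---

# Supplementary Material

Appendices A and B prove the standard facts about the Riccati equation and the noise. Appendix C proves the prediction error inequality. Appendix D applies it to the state, and Appendix E applies it to the regret.

## A THE RICCATI SOLUTION

**Proof of Lemma 2.1.** The left side of (3) is quadratic in $u$ with matrix $R+B^\top PB$. It is minimized at $u=Kx$, and by (1) its minimum is $\|x\|_P^2$. This gives (3).

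Taking $u=Kx$ shows that $P=Q+K^\top RK+M^\top PM$, where $M=A+BK$. Hence $P\succeq Q$ and
$$P=\sum_{m\ge0}(M^m)^\top(Q+K^\top RK)M^m.$$
By (2), $\|P\|\le\overline\alpha(1+\kappa^2)\kappa^2/\gamma$. ∎

## B CONFIDENCE SETS AND NOISE

We recall the method of mixtures (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011). Let the vector $y_t$ be known before $w_t$ is drawn. Let the scalar $\xi_t$ be known once $w_t$ is drawn, with $\mathbb E_te^{s\xi_t}\le e^{s^2\sigma^2/2}$ for all real $s$. For $\rho>0$, put
$$q_t=\sum_{s<t}y_s\xi_s,\qquad U_t=\rho I+\sum_{s<t}y_sy_s^\top.$$
For each $\theta$, the process $\exp\big(\theta^\top q_t/\sigma-\tfrac12\sum_{s<t}(\theta^\top y_s)^2\big)$ is a supermartingale. Averaging over $\theta\sim\mathcal N(0,I/\rho)$ shows that
$$X_t=\det(U_t/\rho)^{-1/2}\exp\big(\|q_t\|^2_{U_t^{-1}}/(2\sigma^2)\big)\tag{8}$$
is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, any such process stays at most $1/\delta$ for all time, with probability at least $1-\delta$.

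**Proof of Lemma 4.1.**

**(a)** Form (8) with $y_t=z_t$, $\xi_t=w_{t,j}$ and $\rho=\lambda$, and apply Ville's inequality to the average over $j=1,\dots,n$. By convexity of the exponential, on the resulting event we have, for all $t$,
$$\Big\|\sum_{s<t}z_sw_s^\top\Big\|^2_{V_t^{-1}}\le2n\sigma_w^2\log\big(\delta^{-1}\det(V_t/\lambda)^{1/2}\big).$$
Now use $\hat\Theta_t-\Theta_*=V_t^{-1}\big(\sum_{s<t}z_sw_s^\top-\lambda\Theta_*\big)$ and $\|\lambda\Theta_*\|_{V_t^{-1}}\le\sqrt\lambda S$.

**(b)** For $v$ known before $w_t$, Hölder's inequality gives
$$\mathbb E_te^{v^\top w_t}\le\prod_j\big(\mathbb E_te^{nv_jw_{t,j}}\big)^{1/n}\le e^{n\sigma_w^2\|v\|^2/2}.$$
So (8) applies with $y_t=\|z_t\|$, $\xi_t=z_t^\top\Theta_*P_tw_t/\|z_t\|$ (zero if $z_t=0$), $\sigma^2=nD^2S^2\sigma_w^2$ and $\rho=1$. Since $U_{T+1}=1+E$, the inequality $X_{T+1}\le1/\delta$ gives (b).

**(c)** Averaging the sub-Gaussian bound over $s\sim\mathcal N(0,1/(2\sigma_w^2))$ gives $\mathbb E_t\exp(w_{t,j}^2/(4\sigma_w^2))\le\sqrt2$. By convexity,
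$$\mathbb E_t\exp\big(\|w_t\|^2/(4n\sigma_w^2)\big)\le\sqrt2.\tag{9}$$
Likewise $\mathbb E\exp\big(\|\nu_t\|^2/(8d\kappa^2\sigma_w^2)\big)\le\sqrt2$. Markov's inequality and a union bound over these $2(T+1)$ vectors give (c).

**(d)** Let $Y_t=\|w_t\|^2_{P_t}/(4nD\sigma_w^2)\ge0$ and $\eta=\sqrt{\log(1/\delta)/T}\le1$. Comparing power series gives $e^{\eta Y_t}\le1+\eta Y_t+\eta^2(e^{Y_t}-1)$. By (9), it follows that $\mathbb E_te^{\eta Y_t}\le\exp(\eta\,\mathbb E_tY_t+\eta^2/2)$. Iterating this and applying Markov's inequality, we get, with probability at least $1-\delta$,
$$\sum_t(Y_t-\mathbb E_tY_t)\le\frac{(T+1)\eta}2+\frac{\log(1/\delta)}\eta\le2\sqrt{T\log(1/\delta)}.$$
This is (d), because $\mathbb E_t\|w_t\|^2_{P_t}=J(\Theta_t)$. ∎

## C PREDICTION ERROR

**Proof of Lemma 4.2.** Set $V_s=V_0$ for $s<0$, and let $W_s=V_s+\frac{\beta_T^2}{4S^2}I$.

*The model fits all but the most recent data.* Fix $t$, and let $\tau$ be the time at which $\Theta_t$ was selected. We claim that $V_{t-h}\preceq2V_\tau$. This is clear if $t-h\le\tau$. Otherwise $t-1-\tau\ge h>H_0$. No update took place at time $t-1$, so $\det V_{t-1}\le2\det V_\tau$. The eigenvalues of $V_\tau^{-1/2}V_{t-1}V_\tau^{-1/2}$ are then all at least $1$ and have product at most $2$. Hence $V_{t-h}\preceq V_{t-1}\preceq2V_\tau$.

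Both $\Theta_*$ and $\Theta_t$ lie in $\mathcal C_\tau\cap\mathcal S$, and $\beta_\tau\le\beta_T$. Therefore
$$\|\Theta_*-\Theta_t\|^2_{W_{t-h}}\le2(2\beta_T)^2+\frac{\beta_T^2}{4S^2}(2S)^2=b^2.$$
By Cauchy–Schwarz,
$$\|e_t\|^2\le b^2\,z_t^\top W_{t-h}^{-1}z_t.\tag{10}$$

*The potential.* Let $\mu=b^2/\epsilon^2$. For $W\succ0$ with eigenvalues $\lambda_i(W)$, define
$$F(W)=\frac{\det(W+\mu I)}{\det W}=\prod_{i=1}^p\Big(1+\frac\mu{\lambda_i(W)}\Big).$$
Then $F\ge1$. Also $F$ is nonincreasing in the semidefinite order, because each ordered eigenvalue is nondecreasing. Put
$$g_t=F(W_{t-h})/F(W_{t+1})\ge1.$$
We have $W_{t+1}\succeq W_{t-h}+z_tz_t^\top$. Apply the identity $\det(W+zz^\top)=(1+z^\top W^{-1}z)\det W$ to both determinants in $F$, and then use (10):
$$g_t\ge\frac{F(W_{t-h})}{F(W_{t-h}+z_tz_t^\top)}=\frac{1+z_t^\top W_{t-h}^{-1}z_t}{1+z_t^\top(W_{t-h}+\mu I)^{-1}z_t}\ge\frac{1+\|e_t\|^2/b^2}{1+\|z_t\|^2/\mu}=\frac{b^2+\|e_t\|^2}{b^2+\epsilon^2\|z_t\|^2}.$$
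Finally, the product telescopes. Since $F\ge1$ and $W_0\succeq\frac{b^2}{36S^2}I$,
$$\prod_tg_t\le\prod_{s=-h}^0F(W_s)=F(W_0)^{h+1}\le\Big(1+\frac{36S^2}{\epsilon^2}\Big)^{p(h+1)}.\qquad∎$$

## D BOUNDEDNESS OF STATES

**Proof of Lemma 4.3.** Updates are more than $H_0$ steps apart. A product of $m$ consecutive matrices $A_t+B_tK_t$ therefore splits into at most $2+m/H_0$ blocks, each a power of one matrix. By (2) and $\kappa^{1/H_0}\le e^{\gamma/2}$, its norm is at most
$$\kappa^{2+m/H_0}(1-\gamma)^m\le\kappa^2e^{-\gamma m/2}.$$
These bounds sum over $m\ge0$ to at most $3\kappa^2/\gamma$.

Let $N_t=\max\{\omega,\|e_0\|,\dots,\|e_{t-1}\|\}$. Unrolling (4) from $x_0=0$ gives $\|x_t\|\le6\kappa^2N_t/\gamma$. Hence
$$\|z_t\|\le2\kappa\|x_t\|+\|\nu_t\|\le GN_t.$$
Lemma 4.2 with $\epsilon=1/G$ now gives $b^2+\|e_t\|^2\le g_t(b^2+N_t^2)$. Since $g_t\ge1$, it follows that
$$b^2+N_{t+1}^2\le g_t\,(b^2+N_t^2).$$
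Multiplying these inequalities, starting from $N_0=\omega$, yields
$$Z^2\le G^2N_T^2\le\Gamma(b^2+\omega^2).$$

It remains to remove the logarithmic dependence of $b$ on $Z$. Let $y=\log(1+TZ^2/\lambda)$, so that $\log\det(V_T/\lambda)\le py$. The definition of $\beta_T$ and (c) give
$$b^2+\omega^2\le C(\Lambda+npy).$$
By (5), each of $\Gamma$, $\Lambda$, $np$ and $1/\lambda$ is at most $T$. Thus
$$e^y\le1+T^3(b^2+\omega^2)\le CT^4(1+y).$$
Since $1+y\le2e^{y/2}$, we get $y\le C\log T$. The three remaining claims follow. ∎

## E REGRET ANALYSIS

**Proof of Theorem 4.1.** Work on the event where (a)–(d) all hold, which has probability at least $1-4\delta$. Put $a=\Lambda p\log T$. By Lemma 4.3 and (5),
$$E\le(T+1)Z^2\le CT^2\Lambda\le CT^3.\tag{11}$$

### E.1 Regret Decomposition

Apply (3) to the model $\Theta_t$ at $(x_t,u_t)$, and add $0=\|\Theta_*^\top z_t+w_t\|_{P_t}^2-\|x_{t+1}\|^2_{P_t}$. Summing over $t$ gives $\mathrm{Reg}(T)=\mathcal R_0+\mathcal R_1+\mathcal R_2+\mathcal R_3$, where
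$$\begin{aligned}
\mathcal R_0&=\sum_t\|\nu_t\|^2_{R+B_t^\top P_tB_t},&\mathcal R_1&=\sum_t\big(2z_t^\top\Theta_*P_tw_t+\|w_t\|^2_{P_t}-J_*\big),\\
\mathcal R_2&=\sum_t\big(\|x_t\|^2_{P_t}-\|x_{t+1}\|^2_{P_t}\big),&\mathcal R_3&=\sum_t\big(\|\Theta_*^\top z_t\|^2_{P_t}-\|\Theta_t^\top z_t\|^2_{P_t}\big).
\end{aligned}$$

### E.2 Bounding the Four Terms

*Exploration.* At most $T_w+1$ terms of $\mathcal R_0$ are nonzero, and each is at most $C\omega^2$. So
$$\mathcal R_0\le C\Lambda(T_w+1).$$

*Noise.* By (a) and optimism, $J(\Theta_t)\le J_*$. By (11), $n\log((1+E)/\delta)\le C\Lambda$. Hence (b) and (d) give
$$\mathcal R_1\le C\sqrt{\Lambda(E+nT)}.$$

*Policy changes.* Since $x_0=0$, we have $\mathcal R_2\le\sum_{t=1}^Tx_t^\top(P_t-P_{t-1})x_t$. Each update more than doubles $\det V_\tau$, so at most $\log_2\det(V_T/\lambda)\le Cp\log T$ terms are nonzero. Each is at most $DZ^2$. Thus
$$\mathcal R_2\le C\Gamma a.$$

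*Prediction errors.* Factoring the difference of squares gives
$$\mathcal R_3=\sum_te_t^\top P_t(\Theta_*+\Theta_t)^\top z_t\le2DS\sum_t\|e_t\|\|z_t\|.$$
Apply Lemma 4.2 with $\epsilon=1/T$, so that $\sum_t\log_2g_t\le Cp\log T$. At most $Cp\log T$ steps have $g_t>2$, and at each of them $\|e_t\|\|z_t\|\le2SZ^2$. At every other step $g_t-1\le\log_2g_t$, and therefore
$$\|e_t\|^2\le b^2\log_2g_t+2\|z_t\|^2/T^2.$$
By Lemma 4.3 and (11), these right-hand sides sum to at most $Ca$. Cauchy–Schwarz over these steps then gives
$$\mathcal R_3\le C\sqrt{aE}+C\Gamma a.$$

### E.3 Combining the Terms

Adding the four bounds,
$$\mathrm{Reg}(T)\le C\sqrt{a(E+nT)}+C\Lambda T_w+C\Gamma a.\tag{12}$$
We may assume $\mathrm{Reg}(T)\ge0$. Since $c_t\ge\underline\alpha\|z_t\|^2$ and $J_*\le\sigma_w^2nD$,
$$\underline\alpha E\le\sum_tc_t\le\mathrm{Reg}(T)+CnT.$$
The first term of (12) is therefore at most
$$C\sqrt{anT}+C\sqrt{a\,\mathrm{Reg}(T)}\le C\sqrt{anT}+\tfrac12\mathrm{Reg}(T)+Ca.$$
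Moving $\tfrac12\mathrm{Reg}(T)$ to the left side of (12) proves (6).

For the parameters of Lale et al., $\Lambda\le Cnp\log(T/\delta)$, while $T_w$ grows logarithmically in $T$ and $1/\lambda$ stays bounded. So every long enough $T$ satisfies both (5) and $T\ge\Lambda(T_w+\Gamma p\log T)^2$. For such $T$ the second term of (6) is at most $C\sqrt{\Lambda T}$, and the first term absorbs it. Finally, $\log(T/\delta)\le2\log T\,\log(1/\delta)$, which gives (7). ∎
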